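# Interior regularity of the second order component in an inf-convolution model for image decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inf-convolution model that splits an image $u_d\in L^2(\Omega)$, $\Omega\subset\mathbb R^d$, into a part $u$ of bounded variation, a part $v$ of bounded Hessian and a remainder. The Hessian is measured in the Frobenius norm. We ask how smooth the "smooth part" $v$ is when nothing more is assumed on the image. For every datum and every solution, we prove that $v$ is locally Lipschitz if $d=2,3$, and locally Hölder continuous if $4\le d\le 7$. Lipschitz cannot be replaced by $C^1$ in general. Both results hold for almost minimizers of the second order total variation with a power modulus. The proofs rest on integral inequalities for the direction of the Hessian.

**Keywords** Second order total variation · inf-convolution · almost minimizers · Lipschitz regularity · monotonicity formula

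**Mathematics Subject Classification (2020)** 49N60 · 35J35 · 68U10

## 1 Introduction

The model of Rudin, Osher and Fatemi [12] keeps the edges of an image but tends to turn its slopes into steps. Chambolle and Lions [7] proposed to assign the slopes to a separate component, penalized through its Hessian. Bergounioux [3] analyzed the resulting decomposition $u_d=u+v+w$ in the continuous setting. Here $u\in BV(\Omega)$ is the cartoon, $v\in BH(\Omega)$ is the smooth part and $w\in L^2(\Omega)$ is the remainder.

To our knowledge, the available regularity of $v$ is that of an arbitrary function of bounded Hessian [8]. In the plane such a function is continuous, but it need not be Hölder continuous. For $d\ge3$ it may be unbounded, as $\log|x|$ shows. Thus continuity of $v$ is proved for $d=2$ in [3, Theorem 10], while the extension to higher dimensions mentioned in [3, Remark 4] cannot follow from an embedding. The global $L^\infty$ bounds of Bredies, Iglesias and Mercier [6] for this regularizer are also two-dimensional. Local boundedness appears as a hypothesis in Valkonen's study of jump sets for higher order models [14].

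More is known for other Hessian energies. Fuchs and Müller [10] prove partial regularity for smooth elliptic densities of linear growth. Bianca, Pimentel and Urbano [5] obtain $C^{1,\alpha}$ estimates for $\int|D^2v|^d$. For perfectly plastic plates the bending moments are locally in $H^1$ (see [9]). These results do not give a pointwise gradient bound for $\int|D^2v|$, and truncation, the usual tool at first order, may increase this energy.

Our purpose is to show that minimality improves $v$, however rough the datum is. In the interior of $\Omega$, the component $v$ is Lipschitz for $d=2,3$ and Hölder continuous for $4\le d\le7$. The Lipschitz bound also holds for the pure second order model of [4]. For $d\ge5$ that model has unbounded solutions, so in dimensions $5$, $6$ and $7$ the continuity of $v$ depends on the presence of the cartoon part.

Several ideas are borrowed. Testing the equation with a localized Laplacian is classical in stress regularity [9]. Our monotonicity formula is modelled on Simon's formula for surfaces with square integrable mean curvature [13], and we combine it with the logarithmic cut-off familiar from stable minimal surfaces. The weighted inequality used for $d\le7$ is in the spirit of Maz'ya's weighted positivity of the bilaplacian [11]. Approximations that stay close to a prescribed minimizer are used in [2]. The main new ingredients are a quadratic estimate for the change of the mean gradient between two scales (Lemma 3 ii) and the inequality of Lemma 4.

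Section 2 reduces the question to almost minimizers and approximates them by Sobolev functions. Section 3 contains the integral inequalities. In Section 4 we prove the regularity theorems and give two examples.

## 2 Functional framework

### 2.1 The model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded. Matrices carry the Frobenius product $A:B$ and the associated norm. The space $BH(\Omega)$ consists of the functions $v\in W^{1,1}(\Omega)$ whose Hessian is a finite measure, and $TV^2(v)=|D^2v|(\Omega)$. We refer to [1] for $BV(\Omega)$ and the total variation $TV$. Constants $C$ depend only on $d$ unless otherwise indicated.

Let $\mathcal V$ be a linear subspace of $BH(\Omega)$ that contains all compactly supported elements. It may be $BH(\Omega)$, the space $BH_0(\Omega)$ of [3], or the space defined by a Neumann condition. Given $u_d\in L^2(\Omega)$ and $\lambda,\mu>0$, the problem is

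$$\inf\Big\{\tfrac12\|u_d-u-v\|_{L^2}^2+\lambda TV(u)+\mu TV^2(v)\ \Big|\ (u,v)\in BV(\Omega)\times\mathcal V\Big\}.\tag{$\mathcal P_{\lambda,\mu}$}$$

Our statements concern any solution, and we do not discuss existence or uniqueness. Imposing $u=0$ gives the pure second order model, denoted $(\mathcal P_{\infty,\mu})$.

If $\varphi\in BH$ has compact support in a ball of radius $r$, we have the standard inequalities

$$\|\nabla\varphi\|_{L^1}\le r\,TV^2(\varphi),\qquad \|\nabla\varphi\|_{L^1}^2\le C\|\varphi\|_{L^1}TV^2(\varphi),\tag{2.1}$$

and, for $d\le3$, $\|\varphi\|_{L^2}\le Cr^{2-d/2}TV^2(\varphi)$.

### 2.2 Almost minimizers

**Definition 1** Let $r_*>0$ and $0<\sigma\le1$. A function $v\in BH_{loc}(\mathcal O)$, with $\mathcal O$ open, is an *$(r_*,\sigma)$-minimizer* if

$$|D^2v|(B)\le|D^2(v+\varphi)|(B)+(r/r_*)^\sigma|D^2\varphi|(B)\tag{2.2}$$

for every ball $B\Subset\mathcal O$ of radius $r$ and every $\varphi\in BH$ with compact support in $B$.

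The rescaled function $v(x_0+Rx)/R$ is then an $(r_*/R,\sigma)$-minimizer.

**Proposition 1**

*i. If $(u,v)$ solves $(\mathcal P_{\lambda,\mu})$, then $v$ is a $(\mu/\lambda,1)$-minimizer in $\Omega$.*

*ii. If $d\le3$ and $v$ solves $(\mathcal P_{\infty,\mu})$, then $v$ is an $(r_*,2-d/2)$-minimizer for some $r_*$.*

*iii. If $v$ is an $(r_*,\sigma)$-minimizer in $\mathcal O$, so is $V(x,y)=v(x)$ in $\mathcal O\times\mathbb R$.*

*Proof.* (i) The pair $(u-\varphi,v+\varphi)$ has the same fidelity term as $(u,v)$. Hence $\mu TV^2(v)\le\mu TV^2(v+\varphi)+\lambda\|\nabla\varphi\|_{L^1}$, and we use (2.1).

(ii) The optimality condition gives $\mu TV^2(v)\le\mu TV^2(v+\varphi)+\|u_d-v\|_{L^2}\|\varphi\|_{L^2}$. We then use the bound on $\|\varphi\|_{L^2}$.

(iii) Let $B'\times I$ be the cylinder circumscribed to $B$. Apply (2.2) in $B'$ to $\varphi(\cdot,y)$ and integrate over $I$. For $F=\varphi$ and $F=V+\varphi$, mollification and Fatou's lemma give
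$$\int_I|D_x^2F(\cdot,y)|(B')\,dy\le|D^2F|(B'\times I).$$
For $F=V$ this is an equality. The contributions from outside $B$ cancel. $\square$

### 2.3 Approximation

For $\varepsilon>0$ and $f\in H^3_{loc}(B_1)$ we set

$$U=D^2f,\qquad N=\sqrt{\varepsilon^2+|U|^2},\qquad q=U/N .$$

For a field $G\in C_c^\infty(B_1)$ of symmetric matrices we put

$$\mathcal I(G)=\int\operatorname{div}q\cdot\nabla(G:U).$$

**Lemma 1** *Let $v\in BH(B_2)$, $m=|D^2v|$, $M=m(B_2)$ and $0<\kappa\le1$. Assume that*
$$M\le|D^2(v+\varphi)|(B_2)+\kappa^4|D^2\varphi|(B_2)$$
*for all $\varphi\in BH$ with compact support in $B_2$. Then there is a sequence of pairs $(\varepsilon,f)$, with $\varepsilon\to0$ and $f\in H^2(B_1)\cap H^3_{loc}(B_1)$, along which*

$$\int_{B_1}N\le M+o(1),\qquad\|f-v\|_{W^{1,1}(B_1)}\le C\kappa M+o(1),\tag{2.3}$$

$$\Big|\int\zeta N-\int\zeta\,dm\Big|\le C\kappa\|\zeta\|_{C^2}M+o(1),\tag{2.4}$$

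$$\mathcal I(G)\le\kappa^2\|G\|_\infty M+o(1),\tag{2.5}$$

*for each fixed $\zeta\in C_c^2(B_1)$ and each fixed positive semidefinite $G$.*

*Proof. Step 1: construction.* Take $\xi\in C_c^\infty(B_2;[0,1])$ equal to $1$ near $\overline{B_1}$. Let $v_\delta$ be a mollification of $v$ and set $v^\delta=v+\xi(v_\delta-v)$. Then $v^\delta\to v$ in $W^{1,1}(B_2)$ and $\limsup|D^2v^\delta|(B_2)\le M$.

For fixed $\delta$, let $f$ minimize over $v^\delta+H^2_0(B_1)$ the functional

$$J_\varepsilon(f)=\int_{B_1}\sqrt{\varepsilon^2+|D^2f|^2}+\frac\varepsilon2|D^2f|^2+\kappa^2\sqrt{\varepsilon^2+(f-v^\delta)^2}.$$

Since $J_\varepsilon$ decreases pointwise to $J_0$, we have $\min J_\varepsilon\to\inf J_0\le J_0(v^\delta)$. Moreover $\frac\varepsilon2\int|U|^2\le\min J_\varepsilon-\inf J_0\to0$.

Extend $f$ by $v^\delta$ to $B_2$, and put $\psi=f-v$. Along a diagonal sequence $(\delta,\varepsilon)\to0$ we obtain

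$$\varepsilon\int_{B_1}|U|^2\to0,\qquad|D^2f|(B_2)+\kappa^2\|\psi\|_{L^1}\le M+o(1).\tag{2.6}$$

*Step 2: closeness.* The hypothesis with $\varphi=\psi$ gives $M\le|D^2f|(B_2)+2\kappa^4M+o(1)$. Hence $\|\psi\|_{L^1}\le2\kappa^2M+o(1)$, and (2.3) follows from (2.1) and (2.6).

Let $\zeta_0\in C^2(\overline{B_2};[0,1])$. We have
$$|D^2(v+\zeta_0\psi)|\le(1-\zeta_0)m+\zeta_0|D^2f|+C\|\zeta_0\|_{C^2}(|\psi|+|\nabla\psi|).$$
The hypothesis with $\varphi=\zeta_0\psi$ therefore yields
$$\int\zeta_0\,dm\le\int\zeta_0\,d|D^2f|+C\kappa\|\zeta_0\|_{C^2}M+o(1).$$
Taking $\zeta_0=\frac12(1\pm\zeta/\|\zeta\|_{C^2})$ and using (2.6) proves (2.4).

*Step 3: the equation.* The map $U\mapsto q+\varepsilon U$ is Lipschitz and strongly monotone, so difference quotients give $f\in H^3_{loc}(B_1)$. The Euler equation reads
$$\int\operatorname{div}(q+\varepsilon U)\cdot\nabla\varphi=\int g\varphi,\qquad|g|\le\kappa^2,$$
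for all compactly supported $\varphi\in H^1(B_1)$. Take $\varphi=G:U$. By (2.6), inequality (2.5) follows once we show that

$$\int\nabla\Delta f\cdot\nabla(G:U)\ge-C_G\int_{B_1}|U|^2.\tag{2.7}$$

By density we may assume that $f$ is smooth. The left side is $-\int\Delta f\,\Delta(G:U)$. After expansion and one integration by parts, it is the sum of $\int G\nabla\Delta f\cdot\nabla\Delta f\ge0$, of terms bounded by $C_G\int|U|^2$, and of terms $\int h\,f_{ll}f_{ijk}$, where $h$ is a first derivative of an entry of $G$. Modulo derivatives of quadratic expressions in $U$,

$$f_{ll}f_{ijk}\equiv-f_{llk}f_{ij}\equiv f_{lk}f_{ijl}\equiv-f_{lki}f_{jl}\equiv f_{ki}f_{jll}\equiv-f_{ijk}f_{ll}.$$

So the last terms are also bounded by $C_G\int|U|^2$. $\square$

## 3 Integral inequalities for the direction of the Hessian

In this section $\varepsilon>0$ and $f\in H^3_{loc}(B_1)$ are arbitrary. Both sides of the inequalities in Lemmas 2–4 are continuous for $H^3_{loc}$ convergence, so we assume in the proofs that $f$ is smooth. We write

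$$r=|x|,\qquad e=x/r,\qquad\tau=\operatorname{tr}q,\qquad p=qe,\qquad a=e\cdot qe .$$

For every fixed vector $\xi$ we have

$$0\le N(1-|q|^2)\le\varepsilon,\qquad\partial_\xi N=q:\partial_\xi U,\qquad q:\partial^2_{\xi}U\le\partial^2_{\xi}N-N|\partial_\xi q|^2 .\tag{3.8}$$

The last inequality follows from $\partial_\xi q:\partial_\xi U=N|\partial_\xi q|^2+\varepsilon^2N^{-3}|\partial_\xi N|^2$.

By symmetry of third derivatives, the $k$-th component of $q\nabla\Delta f-\nabla N$ is $q_{kj}\partial_iU_{ij}-q_{ij}\partial_iU_{kj}$, with summation over repeated indices. When we substitute $U=Nq$, the derivatives of $N$ cancel:

$$q\nabla\Delta f-\nabla N=NY,\qquad Y_k=q_{kj}\partial_iq_{ij}-q_{ij}\partial_iq_{kj}.\tag{3.9}$$

### 3.1 A Caccioppoli inequality

**Lemma 2** *For $\eta\in C_c^\infty(B_1)$,*
$$\int\eta^2N|\nabla q|^2\le2\,\mathcal I(\eta^2I)+C\int|\nabla\eta|^2N .$$

*Proof.* We have
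$$-\mathcal I(\eta^2I)=\int\eta^2\,q:\Delta U+2\nabla\eta^2\cdot q\nabla\Delta f+\Delta f\;q:D^2\eta^2 .$$
Use (3.8) in the first term, and integrate by parts in $\eta^2\Delta N$ and in the last term. With (3.9) this gives
$$-\mathcal I(\eta^2I)\le-\int\eta^2N|\nabla q|^2+\int N\,\nabla\eta^2\cdot(Y-\tau\operatorname{div}q).$$
Since $|Y-\tau\operatorname{div}q|\le C|\nabla q|$, Young's inequality concludes. $\square$

### 3.2 Density and mean gradient ($d=3$)

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $\chi_\rho(x)=\chi(r/\rho)$. For a measure or a density $\nu$, and for $f\in W^{1,1}$, define

$$\Theta_\nu(\rho)=\rho^{-2}\int\chi_\rho\,d\nu,\qquad L_f(\rho)=\frac3{4\pi}\int|\nabla\chi_\rho|\,r^{-2}\,(e\cdot\nabla f)\,e\,dx .$$

The kernel of $L_f(\rho)$ is supported in $\overline{B_\rho}$ and bounded by $C\rho^{-3}$. If $f$ is affine, then $L_f(\rho)=\nabla f$.

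**Lemma 3** *Let $d=3$ and $0<\rho_1\le\rho_2<1$. Set $A=\{\rho_1\le r\le\rho_2/2\}$, which may be empty, and*
$$\mathcal E=\int_Ar^{-2}|p|^2N,\qquad\mathcal D=\int_{B_{\rho_2}}N|\nabla q|^2,\qquad\mathcal B=\sum_{i=1,2}\rho_i^{-2}\int_{B_{\rho_i}}N .$$

*i. We have $\frac18\mathcal E\le\Theta_N(\rho_2)-\Theta_N(\rho_1)+C(\mathcal D+\sqrt{\mathcal B\mathcal D})$.*

*ii. If $2\rho_1\le\rho'\le\rho\le\rho_2/2$, then $|L_f(\rho)-L_f(\rho')|\le C(\mathcal E+\mathcal D+\varepsilon)$.*

*Proof.* (i) By (3.8) and the symmetry of third derivatives,
$$\operatorname{div}\big(N(I-q^2)\big)=-Nq\operatorname{div}q .$$
Testing with $\chi_\rho x$ gives
$$\rho^3\Theta_N'(\rho)=\int N\Big[r|\nabla\chi_\rho||p|^2+\chi_\rho(1-|q|^2)-\chi_\rho\,r\,p\cdot\operatorname{div}q\Big].$$
Divide by $\rho^3$, drop the middle term and integrate over $[\rho_1,\rho_2]$.

The weight of $N|p|^2$ is $\int_{\rho_1}^{\rho_2}\rho^{-2}\partial_\rho\chi_\rho\,d\rho$. It is nonnegative, and at least $1/(4r^2)$ on $A$. The weight of $Np\cdot\operatorname{div}q$ vanishes outside $B_{\rho_2}$, and its modulus is at most $r/\max(r,\rho_1)^2$. We apply the Cauchy–Schwarz inequality on $A$, on $B_{\rho_1}$ and on $B_{\rho_2}\setminus B_{\rho_2/2}$, and obtain
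$$\Theta_N(\rho_2)-\Theta_N(\rho_1)\ge\tfrac14\mathcal E-C\sqrt{\mathcal E\mathcal D}-C\sqrt{\mathcal B\mathcal D}.$$
This implies (i).

(ii) An integration by parts along rays gives
$$L_f(\rho)-L_f(\rho')=\frac3{4\pi}\int(\chi_\rho-\chi_{\rho'})\,r^{-2}\,aN\,e\,dx .$$
So it suffices to estimate $\int\zeta aN$ for $\zeta$ supported in $A$ with $|\zeta|+r|\nabla\zeta|\le Cr^{-2}$. This integral is linear in $p$, whereas $\mathcal E$ is quadratic. We gain the missing factor from two identities.

Write $\mathcal R$ for any function supported in $A$ and bounded by $C(r^{-2}|p|^2+|\nabla q|^2)$. Put $P=qx=rp$. Then
$$\nabla P=q+O(r|\nabla q|),\qquad|a|\le|p|\le1,\qquad|\nabla a|\le|\nabla q|+2|p|/r .$$

First, the matrix field $N(q-\tau I)=D^2f-\Delta f\,I$ is divergence free. Testing it with $\zeta aP$ gives

$$0=\int N\big[\zeta a(|q|^2-\tau^2)+\mathcal R\big].\tag{3.10}$$

Second, $NP=\nabla(x\cdot\nabla f-f)$. Hence $NP$ is orthogonal in $L^2$ to the divergence free field
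$$Z_j=\partial_k\big(F(x_jP_k-x_kP_j)\big),\qquad F=\zeta\tau r^{-2}.$$
Explicitly,
$$Z=(\nabla F\cdot P)x-(x\cdot\nabla F)P+F\big(x\operatorname{div}P-2P-(x\cdot\nabla)P\big).$$
Here $\operatorname{div}P=\tau+O(r|\nabla q|)$ and $(x\cdot\nabla)P=P+O(r^2|\nabla q|)$. Moreover $|F|\le Cr^{-4}$ and $r|\nabla F|\le Cr^{-4}(1+r|\nabla q|)$. Since $P\cdot x=r^2a$, we get

$$0=\int NP\cdot Z=\int N\big[\zeta a\tau^2+\mathcal R\big].\tag{3.11}$$

Adding (3.10) and (3.11) yields $|\int\zeta aN|q|^2|\le C(\mathcal E+\mathcal D)$. By (3.8), removing the factor $|q|^2$ costs at most $C\varepsilon$. $\square$

### 3.3 A weighted inequality

Let $n=d-1$. At $x\ne0$, complete $e$ by vectors $e_1,\dots,e_n$ to an orthonormal basis. Set

$$c=p-ae,\qquad c_i=c\cdot e_i,\qquad b_{ij}=e_i\cdot qe_j,\qquad t=\operatorname{tr}b,\qquad b^\circ=b-\tfrac tnI .$$

Thus $\tau=a+t$ and $|q|^2=a^2+2|c|^2+|b^\circ|^2+t^2/n$. For real parameters $\theta$ and $\gamma$, put $\omega=1+(n-1)\theta$ and

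$$Q_\gamma(q)=A_1|b^\circ|^2+A_2|c|^2+A_3t^2+A_4a^2-\gamma(\gamma-1)at,$$

where

$$\begin{aligned}A_1&=n(n+1-\gamma)-\tfrac12(1-\theta)^2\gamma^2,&A_2&=2(n^2-1)-2\omega\gamma-\gamma^2,\\A_3&=n-1-\frac{\omega^2\gamma^2}{2n},&A_4&=n(n-1+\gamma).\end{aligned}$$

**Lemma 4** *Let $\phi=\eta^2$, where $\eta\in C_c^\infty(B_1)$ is radial and constant near $0$. On $\{\phi>0\}$ put $\gamma(r)=-r\phi'/\phi$. Then, for every $\theta$,*
$$\mathcal I\big(\phi\,(r^2I-x\otimes x)\big)\ge\int_{\{\phi>0\}}\phi N\big(Q_{\gamma(r)}(q)+r\gamma'at\big)-C_\phi\,\varepsilon .$$

*Proof.* Let $T=(r^2I-x\otimes x):D^2=\Delta_{S^n}+n\,x\cdot\nabla$. Then $Tf=r^2Nt$, and the left side equals

$$-\int\phi\,q:D^2Tf+2\int\gamma\phi\,r^{-1}p\cdot\nabla Tf-\int Tf\;q:D^2\phi .\tag{3.12}$$

We treat the three terms in turn. In this proof $\partial_i$ is the derivative in the direction $e_i$, and sums run from $1$ to $n$.

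*First term.* Differentiation gives

$$\nabla Tf=2\Delta f\,x-2Ux+r^2\sum_i(\partial_iU)e_i,\tag{3.13}$$

and, with (3.9),
$$q:D^2Tf=2N(\tau^2-|q|^2)+4N\,x\cdot Y+q:TU .$$
Introduce the symmetric matrices
$$D_i=r\partial_iq,\qquad S_i=qe_i\otimes e+e\otimes qe_i-p\otimes e_i-e_i\otimes p,\qquad X_i=D_i+S_i .$$
By (3.8), $q:TU\le TN-N\sum|D_i|^2$. The radial derivatives cancel in $x\cdot Y$, so that
$$x\cdot Y=\sum_i(p\cdot D_ie_i-qe_i\cdot D_ie)=-\tfrac12\sum_iD_i:S_i .$$
The radial, mixed and tangential blocks of $S_i$ are $2c_i$, $(b-aI)e_i$ and $-(c\otimes e_i+e_i\otimes c)$. Hence $\sum|S_i|^2=2|b-aI|^2+(2n+6)|c|^2$. Completing the square, we find

$$-q:D^2Tf\ge-TN+N\Big[\sum_i|X_i|^2-2t^2-2na^2-2(n+1)|c|^2\Big].\tag{3.14}$$

Since $\phi$ is radial, we also have $-\int\phi\,TN=\int n(n+1-\gamma)\phi N$.

*Second term.* Let $Z$ be a smooth vector field on the sphere $\partial B_r$. By (3.13) and the tangential divergence theorem applied to $UZ$,

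$$\int_{\partial B_r}r^{-1}Z\cdot\nabla Tf=\int_{\partial B_r}N\Big[2\tau\,e\cdot Z+(n-2)\,p\cdot Z-\sum_iqe_i\cdot r\partial_iZ\Big].\tag{3.15}$$

Put $k_i=e\cdot X_ie$ and $K_{ij}=e_j\cdot X_ie$. Since $r\partial_ie=e_i$, we have
$$r\partial_ip=X_ie+ae_i-c_ie,\qquad r\partial_ia=k_i,\qquad r\partial_ic=\sum_jK_{ij}e_j-c_ie .$$
For $Z=p$, the bracket in (3.15) equals
$$na^2+at+(n-1)|c|^2-c\cdot k-b:K .$$
For $Z=c$ it equals $(n-1)|c|^2-b:K$. As $c$ is tangent to the sphere, the left side of (3.15) is in that case $-\int_{\partial B_r}Nt\operatorname{tr}K$. Therefore
$$\int_{\partial B_r}N\big[b:K-t\operatorname{tr}K-(n-1)|c|^2\big]=0 .$$
We add $\theta$ times this identity to the formula for $Z=p$. With $b_\theta=(1-\theta)b+\theta tI$, the second term of (3.12) becomes

$$\int2\gamma\phi N\big[na^2+at+(1-\theta)(n-1)|c|^2-c\cdot k-b_\theta:K\big].\tag{3.16}$$

*Third term.* Since $r^2\phi''=(\gamma^2+\gamma-r\gamma')\phi$, this term equals

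$$\int\phi N\big[\gamma t^2-(\gamma^2+\gamma-r\gamma')at\big].\tag{3.17}$$

*Conclusion.* We have $\sum|X_i|^2\ge|k|^2+2|K|^2$, and hence
$$\sum_i|X_i|^2-2\gamma(c\cdot k+b_\theta:K)\ge-\gamma^2|c|^2-\tfrac12\gamma^2|b_\theta|^2 .$$
Here $|b_\theta|^2=(1-\theta)^2|b^\circ|^2+\omega^2t^2/n$. By (3.8), multiplying the term $n(n+1-\gamma)$ by $|q|^2$ costs at most $C_\phi\varepsilon$. Collecting the coefficients in (3.14), (3.16) and (3.17) now gives $Q_\gamma+r\gamma'at$. $\square$

## 4 Regularity of the solutions

### 4.1 Lipschitz estimate ($d\le3$)

**Theorem 1** *Let $d\in\{2,3\}$ and let $v$ be an $(r_*,\sigma)$-minimizer in $\mathcal O$. If $B_{2R}(x_0)\Subset\mathcal O$ and $2R\le r_*$, then*
$$\operatorname*{ess\,osc}_{B_R(x_0)}\nabla v+\sup_{x\in B_R(x_0),\ \rho\le R}\frac{|D^2v|(B_\rho(x))}{\rho^{d-1}}\le C_\sigma\,\frac{|D^2v|(B_{2R}(x_0))}{R^{d-1}} .$$
*In particular, $v$ is locally Lipschitz.*

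*Proof.* By Proposition 1 iii it suffices to treat $d=3$. Fix $x\in B_R(x_0)$ and rescale $B_R(x)$ to $B_1$, so that $r_*\ge2$. Write $m=|D^2v|$, $\Theta=\Theta_m$ and $L=L_v$.

Put $\delta=\sigma/100$ and $r_{k+1}=r_k^{1+\delta}$, where $r_0$ satisfies $r_0^\delta\le\frac12$ and will be chosen below. For $k\ge-1$ set
$$H_k=\sup\{\Theta(\rho)\mid r_{k+4}\le\rho\le1\}<\infty .$$

*Step 1: one range of scales.* We claim that, for $k\ge0$ and $\beta_k=C(\delta|\log r_k|)^{-1/2}$,

$$\Theta(\rho_1)\le\Theta(\rho_2)+\beta_kH_k\qquad\text{if }r_{k+4}\le\rho_1\le\rho_2\le r_{k+1},\tag{4.18}$$

$$|L(r_{k+2})-L(r_{k+3})|\le C\big(\Theta(r_{k+1})-\Theta(r_{k+4})+\beta_kH_k\big).\tag{4.19}$$

Replace $v$ by $v(r_kx)/r_k$. This only rescales the arguments of $\Theta$ and $L$. Put $s=r_{k+1}/r_k\le\frac12$ and $s'=r_{k+4}/r_k$. Since $(1+\delta)^4\le1+5\delta$, we have $s'\ge s^5$.

Lemma 1 applies with $\kappa=r_k^{\sigma/4}=s^{25}$ and $M\le16H_k$. For each $\rho\in[s',1)$, estimates (2.3) and (2.4) give

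$$|\Theta_N(\rho)-\Theta(\rho)|+|L_f(\rho)-L(\rho)|\le C\kappa\rho^{-4}M+o(1)\le Cs^5H_k+o(1).\tag{4.20}$$

Together with (2.3), this shows that $\int_{B_\rho}N\le C\rho^2H_k+o(1)$ for each $\rho\in[s',1]$.

Choose $\eta\in C_c^\infty(B_1;[0,1])$ with $\eta=1$ on $B_s$ and $|\nabla\eta|\le2/(r|\log s|)$. We apply Lemma 2 and (2.5), and sum over the dyadic annuli between $s$ and $1$:
$$\int_{B_s}N|\nabla q|^2\le C\kappa^2H_k+\frac{CH_k}{|\log s|}+o(1)\le\frac{CH_k}{|\log s|}+o(1).$$
For $s'\le\rho_1\le\rho_2\le s$, the quantities of Lemma 3 thus satisfy
$$\mathcal D+\sqrt{\mathcal B\mathcal D}\le CH_k|\log s|^{-1/2}+o(1).$$
Passing to the limit in Lemma 3 i, with (4.20), gives (4.18). Combining parts i and ii gives (4.19). Part ii applies because $r_{j+1}\le r_j/2$ for all $j$.

*Step 2: the density bound.* Since $|\log r_k|=(1+\delta)^k|\log r_0|$, we may choose $r_0=r_0(\sigma)$ so that $\sum\beta_k\le\frac12$. Taking $\rho_2=r_{k+3}$ in (4.18) gives $H_k\le H_{k-1}+\beta_kH_k$. The sequence $H_k$ is nondecreasing, so
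$$H_k\le2H_{-1}\le C_\sigma m(B_1)\qquad\text{for all }k.$$
Hence $m(B_\rho)\le C_\sigma\rho^2m(B_1)$ for all $\rho\le1$.

*Step 3: the gradient bound.* We sum (4.19) over $k$. The values of $\Theta$ telescope, and therefore
$$\sum_{k\ge2}|L(r_k)-L(r_{k+1})|\le C_\sigma m(B_1).$$
If $0$ is a Lebesgue point of $\nabla v$, then $L(r_k)\to\nabla v(0)$. By the Poincaré inequality, $L(r_2)$ differs from the mean of $\nabla v$ on $B_1$ by at most $C_\sigma m(B_1)$.

We return to the original variables and use the Poincaré inequality on $B_{2R}(x_0)$. For a.e. $x\in B_R(x_0)$, the vector $\nabla v(x)$ then differs from the mean of $\nabla v$ on $B_{2R}(x_0)$ by at most $C_\sigma R^{-2}|D^2v|(B_{2R}(x_0))$. $\square$

### 4.2 Hölder estimate ($4\le d\le7$)

**Theorem 2** *For $d=4,5,6,7$, let $\alpha_d=0.7,\ 0.4,\ 0.2,\ 0.05$ respectively. Let $v$ be an $(r_*,\sigma)$-minimizer in $\mathcal O$. If $B_R(x)\Subset\mathcal O$ and $\rho\le R\le r_*$, then*

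$$|D^2v|(B_\rho(x))\le C_\sigma(\rho/R)^{d-2+\alpha_d}\,|D^2v|(B_R(x)).\tag{4.21}$$

*In particular, $v\in C^{0,\alpha_d}_{loc}(\mathcal O)$.*

*Proof. Step 1: positivity.* Put $\gamma_0=d-2+\alpha_d$ and $W=\gamma^2(\gamma-1)^2/(4A_4)$. For $\gamma\ge0$ we have $A_4>0$, and $Q_\gamma$ is positive definite if $A_1>0$, $A_2>0$ and $A_3>W$. The values at $\gamma=\gamma_0$ are as follows.

| $d$ | $\gamma_0$ | $\theta$ | $A_1$ | $A_2$ | $A_3$ | $W$ |
|---|---|---|---|---|---|---|
| 4 | 2.7 | 0 | 0.255 | 3.31 | 0.785 | $<0.38$ |
| 5 | 3.4 | 0 | 0.62 | 11.64 | 1.555 | $<0.66$ |
| 6 | 4.2 | 0 | 0.18 | 21.96 | 2.236 | $<1.11$ |
| 7 | 5.05 | 0.045 | $>0.07$ | 32.125 | $>1.81$ | $<1.74$ |

The coefficients $A_1,A_2,A_3$ decrease in $\gamma\ge0$. The function $W$ is less than $0.01$ on $[0,1]$ and increases on $[1,\infty)$. So $Q_\gamma$ is positive definite for all $\gamma\in[0,\gamma_0]$. By continuity there are $\gamma_1>\gamma_0$ and $c_0>0$ such that
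$$Q_\gamma(q)\ge2c_0|q|^2\qquad\text{for }0\le\gamma\le\gamma_1 .$$

*Step 2: decay at one scale.* Let $v$ satisfy the hypothesis of Lemma 1, and let $0<\rho<\frac14$. Choose a smooth function $\gamma(r)\in[0,\gamma_1]$ that vanishes near $0$ and equals $\gamma_1$ for $r\ge\rho$. We take it to vary so slowly in $\log r$ that $|r\gamma'at|\le c_0|q|^2$. Set
$$\phi=\chi_{1/2}^2\,\exp\int_r^1\gamma(s)\,\frac{ds}s .$$
On $B_{1/4}$ we have $-r\phi'/\phi=\gamma$, so the integrand in Lemma 4 is at least $c_0\phi N|q|^2$. Moreover $\phi\ge\rho^{-\gamma_1}$ on $B_\rho$. Outside $B_{1/4}$, $\phi$ is the square of a smooth function that does not depend on $\rho$, so the integrand there is at least $-CN$.

Lemma 4, (2.3), (2.5) and (3.8) give
$$c_0\rho^{-\gamma_1}\int_{B_\rho}N\le CM+C_\rho\kappa^2M+o(1).$$
Using (2.4) with $\zeta=\chi_\rho$, we conclude that

$$m(B_{\rho/2})\le\big(C\rho^{\gamma_1}+C_\rho\kappa\big)\,m(B_2).\tag{4.22}$$

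*Step 3: iteration.* Fix first $\rho$ and then $\kappa$ so small that the factor in (4.22) is at most $\vartheta^{\gamma_0}$, where $\vartheta=\rho/4$. After rescaling, an $(r_*,\sigma)$-minimizer satisfies
$$|D^2v|(B_{\vartheta r}(x))\le\vartheta^{\gamma_0}|D^2v|(B_r(x))$$
whenever $B_r(x)\Subset\mathcal O$ and $r\le\kappa^{4/\sigma}r_*$. Iterating gives (4.21).

By (4.21) and the Poincaré inequality, the mean oscillation of $\nabla v$ on $B_r(x)$ is $O(r^{\alpha_d-1})$, locally uniformly in $x$. Summation over dyadic radii gives the same bound for the mean of $|\nabla v|$. Morrey's Dirichlet growth theorem then yields $v\in C^{0,\alpha_d}_{loc}$. $\square$

### 4.3 Consequences for the decomposition

**Theorem 3** *Let $u_d\in L^2(\Omega)$ and $\lambda,\mu>0$, and let $(u,v)$ be any solution to $(\mathcal P_{\lambda,\mu})$.*

*i. If $d=2$ or $3$, then $v$ is locally Lipschitz. Whenever $B_{2R}(x_0)\Subset\Omega$ and $2R\le\mu/\lambda$,*
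$$\operatorname*{ess\,osc}_{B_R(x_0)}\nabla v\le\frac{C\|u_d\|_{L^2}^2}{\mu R^{d-1}} .$$
*At $\mathcal H^{d-1}$-almost every point $x$ outside the jump set of $\nabla v$, the essential oscillation of $\nabla v$ on $B_r(x)$ tends to $0$ with $r$, and $v$ is differentiable.*

*ii. If $4\le d\le7$, then $v\in C^{0,\alpha_d}_{loc}(\Omega)$.*

*iii. If $2\le d\le7$ and $u_d$ is locally bounded, then so are $u$, $v$ and $w=u_d-u-v$.*

*For $d=2,3$, solutions to $(\mathcal P_{\infty,\mu})$ are locally Lipschitz as well.*

*Proof.* Comparison with $(0,0)$ gives $\mu TV^2(v)\le\frac12\|u_d\|_{L^2}^2$. The Lipschitz and Hölder statements then follow from Proposition 1 and Theorems 1 and 2.

Since $\nabla v\in BV$, we have $\liminf_{r\to0}r^{1-d}|D^2v|(B_r(x))=0$ at $\mathcal H^{d-1}$-almost every $x$ outside its jump set [1, Proposition 3.92]. The oscillation on $B_r(x)$ is monotone in $r$, so Theorem 1 shows that it tends to $0$ at such points. Differentiability follows.

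For (iii), let $B\Subset\Omega$ be a ball, $k\ge\|u_d-v\|_{L^\infty(B)}$ and $\eta\in C_c^1(B;[0,1])$. Replacing $u$ by $u-\eta(u-k)_+$ does not increase the fidelity term. By minimality and the coarea formula,
$$\int\eta\,d|D(u-k)_+|\le\int|\nabla\eta|\,(u-k)_+ .$$
The same inequality holds for $-u$. The Sobolev inequality in $BV$ and the standard De Giorgi iteration give $u\in L^\infty_{loc}(B)$. $\square$

**Remark 1** The component $v$ need not be $C^1$. Let $\Omega=(-2,2)^d$, with no boundary condition or with the Neumann condition, and let $v=\max(-1,\min(x_1,1))$. Take $\zeta\in C_c^\infty(-2,2)$ with $|\zeta|\le1$, $\zeta(-1)=1$ and $\zeta(1)=-1$, and put $w=\mu\zeta''(x_1)$.

Then $\int w\tilde v\le\mu TV^2(\tilde v)$ for all $\tilde v\in BH(\Omega)$, with equality at $v$. If $\lambda\ge\mu\|\zeta'\|_\infty$, we also have $\int w\tilde u\le\lambda TV(\tilde u)$ for all $\tilde u\in BV(\Omega)$. Hence $(0,v)$ solves $(\mathcal P_{\lambda,\mu})$ for $u_d=v+w$.

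**Remark 2** For $d\ge5$, problem $(\mathcal P_{\infty,\mu})$ has unbounded solutions. Suppose $\overline{B_1}\subset\Omega$. Let $v$ be radial and zero outside $B_1$, with a smooth profile whose derivative is negative on $(0,1)$. Take this profile equal to $-\log r$ near $0$ and to $(1-r)^3$ near $1$.

The field $D^2v/|D^2v|$ is homogeneous of degree zero near the origin and extends smoothly across $\partial B_1$. After a cut-off outside $\overline{B_1}$, it gives a compactly supported field $\xi$ with $|\xi|\le1$. Since $d\ge5$, we have $\xi\in H^2(\Omega)$. Mollifying $\xi$ shows that $\operatorname{div}^2\xi\in L^2(\Omega)$ is a subgradient of $TV^2$ at $v$. So $v$ solves $(\mathcal P_{\infty,\mu})$ for $u_d=v+\mu\operatorname{div}^2\xi$.

## 5 Conclusion

In the inf-convolution model, any local change of the smooth part can be compensated in the cartoon part at a first order cost. This makes $v$ an almost minimizer of $TV^2$ below the length $\mu/\lambda$, whatever the image. As a result, $v$ is Lipschitz in the interior of planar images and of volumes, and locally Hölder continuous up to dimension seven.

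Our estimates are interior ones, and they use the Euclidean structure of the Frobenius norm. We do not claim that the exponents $\alpha_d$ or the restriction $d\le7$ are optimal. We do not know whether $v$ is locally Lipschitz for $d\ge4$, or continuous for $d\ge8$.
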